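\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{External input and the loss of criticality in two-state excitatory networks: a threshold independent of topology and coupling strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
External input removes the critical point of a fully connected network of linear excitatory neurons, whereas a network of quadratic neurons can be critical while it is driven. We ask how much input can be tolerated when the connections are arbitrary. We consider purely excitatory networks of two-state Markov neurons which are activated by the input at rate $h$, recover at rate $\alpha$, and have recurrent activation of \emph{order} $k$. Examples are the $k$th power of a weighted sum of presynaptic states, and a threshold-linear response that requires $k$ active synapses. We prove that if $h>(k-1)\alpha$ then the network forgets its initial state at an exponential rate of at least $h-(k-1)\alpha$. The reciprocal of this rate bounds both the susceptibility and the mean size of an evoked avalanche. None of these bounds involves the system size, the topology or the synaptic weights. For every integer $k\ge2$ the constant $k-1$ is optimal when neurons may have different time constants: at any smaller ratio $h/\alpha$ we construct an infinite threshold-linear network with two stationary states, and networks of $N$ neurons whose memory lasts exponentially long in $N$. For identical power-law neurons we locate the threshold only between $(k-1)^2/(4k)$ and $k-1$.
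\end{abstract}

\section*{Introduction}

Neuronal avalanches~\cite{bp}, long-range temporal correlations (LRTCs)~\cite{lk} and a large response to weak stimuli~\cite{kc} are commonly explained by placing a network near a phase transition. In the standard models this transition separates silence from self-sustained activity. A network that receives input is never permanently silent, and the transition is then rounded off. This has led to the proposal that a driven brain can be at most quasicritical~\cite{wg}.

Hartley et al.~\cite{hartley} studied the effect of input in a fully connected excitatory version of the model of Benayoun et al.~\cite{benayoun}. With a linear activation function, and also with a saturating one, they found a critical fixed point only at zero input. In their Appendix~3, however, they observed that a quadratic activation function behaves differently. That network can be tuned to a single critical fixed point, at which the input $h$ and the recovery rate $\alpha$ satisfy $h/\alpha=1/8$. They left other topologies, and other patterns of input, for future work.

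Whether input excludes criticality therefore depends on the neurons. Since several coincident synaptic inputs are usually needed to produce a spike~\cite{quorum}, the nonlinear case is the physiologically relevant one. Cooperative activation is known to sustain distinct phases in the presence of weak spontaneous activity, in mean field theory~\cite{bnh} and on particular graphs~\cite{cd}. Such examples do not tell us what is possible in general. One might suppose that with strong enough synapses, suitably arranged, a network could have a phase transition under any level of input.

In the language of probability, the problem is the ergodicity of an attractive spin system with spontaneous births. The general criterion of Dobrushin type~\cite[Theorem I.4.1]{liggett} requires the total coupling to be small compared with the noise, as do recent mixing time bounds for the driven linear model on graphs~\cite{kx}. Criteria that allow strong coupling rely on special structure. This may be additivity~\cite{harris78,griffeath}, which covers linear neurons, nearest-neighbour interaction in one dimension~\cite{gray82}, or the recently introduced patch positivity~\cite{gm}. These results give ergodicity at arbitrarily weak noise, so they cannot apply to cooperative networks in general. To our knowledge, even for quadratic neurons no finite level of input was known to exclude a phase transition for all connections.

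We address three questions:
\begin{enumerate}
\item Is there a level of input, determined by the individual neurons, above which no excitatory network can be critical?
\item What happens to the markers of criticality above this level?
\item What is its exact value?
\end{enumerate}

We begin by defining the order $k$ of an activation rule, which measures how many presynaptic neurons cooperate in causing a spike. We then show that $h>(k-1)\alpha$ is sufficient on every network (Theorem~\ref{thm:main}), and deduce bounds on eigenvalues, temporal correlations and evoked avalanches. For a slightly smaller class of rules, ergodicity persists at equality (Theorem~\ref{thm:boundary}). Finally, for integer $k\ge2$ we show that threshold-linear neurons with different time constants can support two phases at every smaller input (Theorem~\ref{thm:converse}).

\section*{The model}

Each neuron in a set $V$ is either active ($A$) or quiescent ($Q$). The state of the network is the set $\eta\subseteq V$ of active neurons. We write $\eta(j)$ for the indicator of $j\in\eta$, and $\eta+j$ and $\eta-j$ for $\eta\cup\{j\}$ and $\eta\setminus\{j\}$. Neuron $i$ makes the transitions
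\begin{equation}\label{eq:rates}
Q\to A\ \text{ at rate }\ h_i+a_i(\eta),\qquad
A\to Q\ \text{ at rate }\ \alpha_i-p_i(\eta).
\end{equation}
Here $h_i>0$ is the rate of activation by the external input and $\alpha_i>0$ is the recovery rate. The functions $a_i\ge0$ and $0\le p_i\le\alpha_i$ depend on a finite set of presynaptic neurons, which does not contain $i$. Both are increasing, so the network is purely excitatory. (Increasing and decreasing are always meant in the weak sense.) The term $p_i$ allows excitation to prolong an active period, and may be ignored on a first reading. The networks of~\cite{hartley} have $p_i=0$.

The set $V$ is either finite, with $N$ elements, or countable. In the second case we assume that the rates and the numbers of presynaptic neurons are bounded. These bounds serve only to define the process.

We use the usual graphical construction~\cite{harris78,liggett}. Each neuron $i$ carries three independent Poisson processes:
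\begin{itemize}
\item \emph{Input marks}, at rate $h_i$, which make $i$ active.
\item \emph{Firing marks} $(t,u)$ with height $u>0$, of unit intensity, which make $i$ active if $u\le a_i(\eta)$.
\item \emph{Recovery marks} $(t,u)$ with height $0<u<\alpha_i$, of unit intensity, which make $i$ quiescent if $u>p_i(\eta)$.
\end{itemize}
Copies of the network driven by the same marks preserve inclusion. For a neuron $o$ let $F^o_t(\eta)=\Pb_\eta(o\in\eta_t)$, and define the \emph{memory} of the network by
\[
\delta(t)=\sup_{o\in V}\left[F^o_t(V)-F^o_t(\emptyset)\right].
\]
Two copies with any initial states differ at a given neuron at time $t$ with probability at most $\delta(t)$. The laws started from $V$ and from $\emptyset$ converge monotonically to stationary distributions~\cite[Section III.2]{liggett}, so $\delta$ is decreasing. If $\delta(t)\to0$ the network is \emph{ergodic}: it has one stationary distribution, to which it converges from every initial state.

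\subsection*{The order of an activation rule}

Suppose that the neurons in $\eta$ are active. We want to say how much of the rate $a(\eta)$ can be attributed to a subset $\xi$ of them.

\begin{definition}
An increasing function $a\ge0$ has \emph{order} $k$ if there are numbers $a(\xi|\eta)\ge0$, for $\xi\subseteq\eta$, such that:
\begin{enumerate}
\item[(O1)] $a(\eta|\eta)=a(\eta)$, and $a(\xi|\eta)$ is increasing in $\xi$ and decreasing in $\eta$;
\item[(O2)] for each $\eta$ the loss $\ell(B)=a(\eta)-a(\eta\setminus B|\eta)$ satisfies $\ell(B\cup B')\le\ell(B)+\ell(B')$;
\item[(O3)] for each $\eta$, $\sum_{j\in\eta}\left[a(\eta)-a(\eta-j|\eta)\right]\le k\,a(\eta)$.
\end{enumerate}
It has order $k$ \emph{with parent sets} if these numbers can be taken of the form $a(\xi|\eta)=\sum_{S\subseteq\xi}\nu_\eta(S)$ with $\nu_\eta\ge0$. All sets here are understood to be intersected with the presynaptic set.
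\end{definition}

A function of order $k$ also has every larger order. Non-negative linear combinations preserve the order, as does holding some neurons quiescent. The next lemma supplies all the examples that we need.

\begin{lemma}\label{lem:examples}
Let $k\ge1$ and let $P$ be either
\begin{enumerate}
\item[(i)] a polynomial in the $\eta(j)$ of degree at most $k$ with non-negative coefficients, or
\item[(ii)] $P=v^k$, where $v=\sum_jw_j\eta(j)$ and $w_j\ge0$.
\end{enumerate}
Let $G\ge0$ be increasing, with $G(x)/x$ decreasing on the positive values of $P$. Then $a=G(P)$ has order $k$, with parent sets in case (i).
\end{lemma}

\begin{proof}
Put $a(\xi|\eta)=a(\eta)P(\xi)/P(\eta)$ if $P(\eta)>0$, and $a(\xi|\eta)=G(0)$ otherwise. The assumptions on $G$ give (O1). In both cases $P$ is increasing and supermodular, so
\[
P(\eta\setminus B)+P(\eta\setminus B')\le P(\eta\setminus(B\cup B'))+P(\eta),
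\]
which gives (O2). For (O3) we need $\sum_{j\in\eta}[P(\eta)-P(\eta-j)]\le kP(\eta)$. This holds for each monomial in case (i), and follows from $v^k-(v-w_j)^k\le kv^{k-1}w_j$ in case (ii). In case (i) the monomials provide the parent sets.
\end{proof}

This covers the following rules, with no restriction on the number or size of the weights.
\begin{enumerate}
\item \emph{Concave activation.} If the total activation rate is $f(I+v)$, with external current $I$ and $f$ increasing and concave, take $h=f(I)$ and $a=f(I+v)-f(I)$. Then $a$ has order~1. The linear and saturating functions of~\cite{hartley} are of this kind.
\item \emph{Power laws and sigmoids.} An increasing function $a(v)$ has order $k$ if $a(v)/v^k$ is decreasing. Examples are $v^k$ and $v^k/(1+v^k)$. The quadratic rule of~\cite{hartley} has order~2.
\item \emph{Threshold-linear activation with quorum $k$.} Let $k$ and the weights be integers, so that $v$ counts active synapses, and let $a$ be a multiple of $[v-k+1]_+$. Take $P=\binom vk$, which counts the sets of $k$ active synapses. For $v\ge k$ we have $(v-k+1)/P=k/\binom v{k-1}$, which is decreasing. Thus $a$ has order $k$ with parent sets.
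\item \emph{General rules.} An increasing function of $n$ neurons is a non-negative combination of indicators $\mathbf 1\{P>0\}$ with $P$ of degree at most $n$, and so has order $n$.
\end{enumerate}

\subsection*{The input threshold}

\begin{theorem}\label{thm:main}
Suppose that each $a_i$ has order $k_i\ge1$ and each $p_i$ has order $k_i-1$ (as is the case if $p_i=0$). Suppose also that
\[
\gamma=\inf_i\left[h_i-(k_i-1)\alpha_i\right]>0 .
\]
Then the network is ergodic and
\begin{equation}\label{eq:main}
\delta(t)\le e^{-\gamma t}\qquad\text{for all }t\ge0 .
\end{equation}
Moreover, let $\rho_o(s)$ be the stationary probability that neuron $o$ is active when every $h_i$ is raised by $s\ge0$. Then
\begin{equation}\label{eq:response}
0\le\rho_o(s)-\rho_o(0)\le\frac{s}{\gamma}\,\rho_o(0).
\end{equation}
\end{theorem}

For linear neurons with $p_i=0$, the bound~\eqref{eq:main} is a classical consequence of additive duality~\cite{griffeath}. Our main interest is in $k_i>1$. For instance, every network of quadratic neurons with $h>\alpha$ relaxes at rate at least $h-\alpha$.

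\begin{theorem}\label{thm:boundary}
Let $k\ge2$. Suppose that each $a_i$ has order $k$ and each $p_i$ has order $k-1$, both with parent sets. If $h_i\ge(k-1)\alpha_i$ and $h_i\ge h_0>0$ for all $i$, then the network is ergodic and
\[
\delta(t)\le\frac{\log8}{\log\lfloor h_0t\rfloor}\qquad\text{for }h_0t\ge2 .
\]
\end{theorem}

For the converse we use threshold-linear neurons which share the ratio $r=h_i/\alpha_i$. They have $p_i=0$ and activation rate
\begin{equation}\label{eq:quorum}
\alpha_i\Big(r+g_i\Big[\sum_jw_{ij}\eta(j)-k+1\Big]_+\Big),\qquad g_i\ge0,\quad w_{ij}\in\{0,1,2,\dots\}.
\end{equation}

\begin{theorem}\label{thm:converse}
Let $k\ge2$ be an integer and $0<r<k-1$. Among the networks of the form~\eqref{eq:quorum} there exist:
\begin{enumerate}
\item[(a)] an infinite network of bounded degree with at least two stationary distributions;
\item[(b)] for some $c>0$ and every large $N$, a network of $N$ neurons with $\delta(t)\ge c$ for all $t\le e^{cN}$.
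\end{enumerate}
In both cases the $\alpha_i$ lie in a finite set, and all rates are bounded, in a way that depends only on $k$ and $r$.
\end{theorem}

Thus, for integer $k\ge2$, \emph{all networks of the form~\eqref{eq:quorum} with $\inf_i\alpha_i>0$ are ergodic if and only if $r\ge k-1$}. An isolated neuron is active for a fraction $r/(1+r)$ of the time, so the threshold is reached when the input alone sustains an activity of $1-1/k$.

\subsection*{Theoretical derivation of the bound on memory}

A limiting case explains the constant. Suppose that the coupling is so strong that each neuron is reactivated as soon as it recovers, and trace the causes of its activity backwards in time. At rate $\alpha$ a cause is replaced by $k$ presynaptic causes, and at rate $h$ it is accounted for by the input. The expected number of causes therefore changes at rate $(k-1)\alpha-h$.

In a general network this reasoning fails. A cascade can run through quiescent neurons arbitrarily fast, so the rate at which causes multiply is not bounded by a multiple of $\alpha$. However, every neuron in such a cascade must have recovered at some earlier time. We will give quiescent neurons a negative weight, which transfers the cost of each activation to that earlier recovery.

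It is enough to prove the bounds for finite $V$. In an infinite network the state of $o$ at time $t$ almost surely depends on finitely many neurons. Hence $F^o_t$ is the limit of the same quantity in finite subnetworks, with the remaining neurons held quiescent. We fix $o$ and write $F_t=F_t^o$.

\subsubsection*{Flagged neurons}

We attach to the network a set $B\subseteq V$ of \emph{flagged} neurons, whose activity is not to be relied upon. Quiescent neurons may also carry flags. Writing $\xi=\eta\setminus B$, the marks at neuron $i$ act on the pair $(\eta,B)$ as follows.
\begin{itemize}
\item An input mark makes $i$ active and unflagged.
\item A firing mark has an effect only if $i$ is quiescent and $u\le a_i(\eta)$. It then makes $i$ active, and flags it if $u>a_i(\xi|\eta)$. An existing flag is kept.
\item A recovery mark with $u>p_i(\eta)$ makes $i$ quiescent and unflagged, whatever its state. One with $p_i(\xi|\eta)<u\le p_i(\eta)$ flags $i$ if $i$ is active. Otherwise nothing happens.
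\end{itemize}
The first component is the original network. Define
\[
\Lambda_t(\eta,B)=\Pb_{(\eta,B)}(o\in\eta_t\cap B_t).
\]
No flag can be created when $B$ is empty, so $\Lambda_t(\eta,\emptyset)=0$.

\begin{lemma}\label{lem:flags}
For all $t\ge0$:
\begin{enumerate}
\item[(a)] $F_t(\eta)-F_t(\eta\setminus B)\le\Lambda_t(\eta,B)$;
\item[(b)] $\Lambda_t(\eta,B\cup B')\le\Lambda_t(\eta,B)+\Lambda_t(\eta,B')$;
\item[(c)] if $\eta'\subseteq\eta$, $B'\subseteq B$ and $\eta\setminus\eta'\subseteq B$, then $\Lambda_t(\eta',B')\le\Lambda_t(\eta,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\zeta_t$ be the network started from $\eta\setminus B$ with the same marks. We claim that $\xi_t\subseteq\zeta_t$ at all times. While this holds, (O1) gives $a_i(\xi|\eta)\le a_i(\xi)\le a_i(\zeta)$, and likewise for $p_i$. A neuron enters $\xi$ only at an input mark or at a firing mark with $u\le a_i(\xi|\eta)$, and either of these also puts it in $\zeta$. A mark that removes it from $\zeta$ has $u>p_i(\zeta)\ge p_i(\xi|\eta)$, and so also removes it from $\xi$. This proves the claim, and hence $\eta_t\setminus\zeta_t\subseteq\eta_t\cap B_t$.

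(b) Run three flag sets $B_t$, $B'_t$ and $B''_t$, with $B''_0=B\cup B'$, along the same trajectory $\eta_t$, removing flags at the same marks. When a firing mark activates $i$, the three sets must flag it with probabilities $\ell(B_t)/a_i$, $\ell(B'_t)/a_i$ and $\ell(B''_t)/a_i$. If $B''_t\subseteq B_t\cup B'_t$, the third probability is at most the sum of the first two, by (O1) and (O2). We can therefore draw the three decisions so that the third occurs only if one of the first two does. The same applies to a recovery mark with $u\le p_i(\eta)$ at an active neuron. Thus $B''_t\subseteq B_t\cup B'_t$ for all $t$.

(c) Drive both pairs by the same marks. We check that the three inclusions persist; for the first this is already known. While they hold we have $\xi\subseteq\xi'\subseteq\eta'\subseteq\eta$, and therefore
\begin{equation}\label{eq:chain}
a_i(\xi|\eta)\le a_i(\xi'|\eta')\le a_i(\eta')\le a_i(\eta),
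\end{equation}
and likewise for $p_i$.

An input mark, or a recovery mark with $u>p_i(\eta)$, leaves $i$ in the same condition in both pairs. A recovery mark with $u\le p_i(\eta)$ removes nothing from $\eta$ or $B$. If it flags or deactivates $i$ in the primed pair, then $i\in\eta$ and $u>p_i(\xi|\eta)$, so it puts $i$ in $B$.

A firing mark does nothing if $i\in\eta'$. If $i\in\eta\setminus\eta'$, then $i$ is in $B$ and remains there. Suppose finally that $i\notin\eta$. If the mark flags $i$ in the primed pair, or activates it in the unprimed pair only, then $a_i(\xi|\eta)<u\le a_i(\eta)$ by~\eqref{eq:chain}, so it puts $i$ in $B$.

It follows that $\eta'_t\cap B'_t\subseteq\eta_t\cap B_t$.
\end{proof}

\subsubsection*{Balancing active and quiescent neurons}

Consider a single flag at neuron $j$, which may be active or quiescent:
\[
X_j(t,\eta)=\Lambda_t(\eta+j,\{j\}),\qquad Z_j(t,\eta)=\Lambda_t(\eta-j,\{j\}).
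\]
Neither function depends on $\eta(j)$. Lemma~\ref{lem:flags}(c) gives
\begin{equation}\label{eq:ZX}
0\le Z_j\le X_j .
\end{equation}
The quantity that we can control is the signed sum
\[
U_t(\eta)=\sum_{j\in\eta}X_j(t,\eta)-\sum_{j\notin\eta}(k_j-1)Z_j(t,\eta).
\]
Note that $U_0(\eta)=\eta(o)$. Let $L=\sum_iL_i$ be the generator of the network, where $L_i$ describes the transitions of neuron $i$.

\begin{proposition}\label{prop:key}
Under the assumptions of Theorem~\ref{thm:main}, but allowing $\gamma=0$,
\begin{equation}\label{eq:key}
(\partial_t-L)U_t\le-\gamma\sum_{j\in V}X_j .
\end{equation}
Consequently
\begin{equation}\label{eq:sum}
\sum_{j\in V}\Lambda_t(V,\{j\})\le e^{-\gamma t}.
\end{equation}
\end{proposition}

\begin{proof}
Write $d_i=\alpha_i-p_i(\eta)$. For $j\in\eta$ and $i\ne j$, a single flag at $j$ produces a flag at $i$ at rate
\[
c_{ij}=\begin{cases}a_i(\eta)-a_i(\eta-j|\eta),&i\notin\eta,\\ p_i(\eta)-p_i(\eta-j|\eta),&i\in\eta.\end{cases}
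\]
In both cases the resulting state is $(\eta+i,\{i,j\})$, where without the new flag it would have been $(\eta+i,\{j\})$. By Lemma~\ref{lem:flags}(b) the new flag adds at most $X_i$ to $\Lambda_t$. The flag at $j$ is removed at rate $h_j+d_j$. The backward equation therefore gives
\begin{equation}\label{eq:X}
\partial_tX_j\le\sum_{i\ne j}L_iX_j-(h_j+d_j)X_j+\sum_{i\ne j}c_{ij}X_i\qquad(j\in\eta).
\end{equation}
A single flag on a quiescent neuron produces no further flags, and is kept when a firing mark activates that neuron. So in this case we have an equality,
\begin{equation}\label{eq:Z}
\partial_tZ_j=\sum_{i\ne j}L_iZ_j-(h_j+d_j)Z_j+a_j(X_j-Z_j)\qquad(j\notin\eta).
\end{equation}
Next, $L_j$ applied to the $j$th term of $U_t$ equals
\begin{equation}\label{eq:own}
\begin{cases}-d_j\left[X_j+(k_j-1)Z_j\right],&j\in\eta,\\ (h_j+a_j)\left[X_j+(k_j-1)Z_j\right],&j\notin\eta.\end{cases}
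\end{equation}
Finally, (O3) shows that $\sum_jc_{ij}$ is at most $k_ia_i$ if $i\notin\eta$, and at most $(k_i-1)p_i$ if $i\in\eta$.

We now form $(\partial_t-L)U_t$ from~\eqref{eq:X}--\eqref{eq:own}. The terms containing $L_i$ with $i\ne j$ cancel. We collect the remaining terms in $X_j$ and $Z_j$, dropping the index $j$. An active neuron contributes at most
\[
(k-1)pX-(h+d)X+d\left[X+(k-1)Z\right]=-hX+(k-1)(pX+dZ).
\]
A quiescent neuron contributes at most
\[
kaX+(k-1)\left[(h+d)Z-a(X-Z)\right]-(h+a)\left[X+(k-1)Z\right]=-hX+(k-1)dZ .
\]
The recurrent activation rate $a$ has cancelled. By~\eqref{eq:ZX} and $p+d=\alpha$, both contributions are at most $-[h-(k-1)\alpha]X$. This proves~\eqref{eq:key}.

Since $U_t\le\sum_jX_j$ and $\gamma\ge0$, we obtain $(\partial_t-L+\gamma)U_t\le0$. The semigroup $e^{tL}$ preserves order, so $U_t\le e^{-\gamma t}e^{tL}U_0=e^{-\gamma t}F_t$. At $\eta=V$ there are no quiescent neurons, and this gives~\eqref{eq:sum}.
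\end{proof}

\subsubsection*{Relaxation and response above the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:flags}(a), (b) and~\eqref{eq:sum},
\[
F_t(V)-F_t(\emptyset)\le\Lambda_t(V,V)\le\sum_j\Lambda_t(V,\{j\})\le e^{-\gamma t},
\]
which is~\eqref{eq:main}. For the response, put
\[
J_\tau(\eta)=\sum_j\left[F_\tau(\eta+j)-F_\tau(\eta)\right].
\]
Lemma~\ref{lem:flags}(a) gives $0\le J_\tau\le\sum_jX_j(\tau,\cdot)$. Integrating~\eqref{eq:key} along the process started from $V$, and using $U_t(V)\ge0$, we find
\begin{equation}\label{eq:duhamel}
\gamma\int_0^t\E_V\left[J_\tau(\eta_{t-\tau})\right]d\tau\le F_t(V).
\end{equation}
By Duhamel's formula the integral is the derivative of $F_t(V)$ with respect to a common increase $s$ of the inputs. After such an increase~\eqref{eq:duhamel} holds with $\gamma+s$ in place of $\gamma$. Hence $F_t(V)$ is increasing in $s$ and $F_t(V)/(\gamma+s)$ is decreasing in $s$. These properties pass to infinite networks and then to the limit $t\to\infty$, which gives~\eqref{eq:response}.
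\end{proof}

\subsubsection*{Input exactly at the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
With parent sets the flags can be generated in another way. When a firing mark activates $i$, draw a set $S$ with probability proportional to $\nu_\eta(S)$, and flag $i$ if $S$ meets $B$. Do the same, with the weights belonging to $p_i$, when an active neuron receives a recovery mark with $u\le p_i(\eta)$. The transition rates are unchanged. If the same draws are used for all initial flag sets, the map $B_0\mapsto B_t$ preserves unions. There is therefore a random set $K_t\subseteq V$ such that
\[
\Lambda_t(V,B)=\Pb(K_t\cap B\ne\emptyset)\qquad\text{for all }B.
\]
By~\eqref{eq:sum}, $\E|K_t|\le1$. Put $\lambda_t=\Lambda_t(V,V)=\Pb(K_t\ne\emptyset)$.

Let $\Delta=1/h_0$. Let $\sigma$ be the set of neurons that receive an input mark in $[0,\Delta]$ with no later recovery mark in that interval. Neurons belong to $\sigma$ independently, each with probability
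\[
\frac{h_i}{h_i+\alpha_i}\left(1-e^{-(h_i+\alpha_i)\Delta}\right)\ge\frac{1-e^{-1}}2>\frac14 .
\]
They are active and unflagged at time $\Delta$, so Lemma~\ref{lem:flags}(c) gives $\Lambda_t(\eta_\Delta,B_\Delta)\le\Lambda_t(V,V\setminus\sigma)$. Take $K_t$ independent of $\sigma$. By the Markov property, and Jensen's inequality conditional on $K_t\neq\emptyset$,
\[
\lambda_{t+\Delta}\le\Pb(K_t\not\subseteq\sigma)\le\E\left[1-4^{-|K_t|}\right]\le\lambda_t\left(1-4^{-1/\lambda_t}\right),
\]
where the last expression is read as zero if $\lambda_t=0$. In particular $\lambda_{n\Delta}$ decreases with $n$. If $\lambda_{n\Delta}=\eps>0$, iteration gives $\eps\le\exp(-n4^{-1/\eps})$, so that $n\le4^{1/\eps}\log(1/\eps)\le8^{1/\eps}$. Hence $\lambda_{n\Delta}\le\log8/\log n$ for $n\ge2$. The result follows from Lemma~\ref{lem:flags}(a) and the monotonicity of $\delta$.
\end{proof}

\subsection*{Consequences for the markers of criticality}

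To define an \emph{evoked avalanche}, take a finite network in its stationary state and make a uniformly chosen neuron active. Run the perturbed and unperturbed networks with the same marks. The size $\mathcal S$ of the avalanche is the time integral of the number of neurons that are active only in the perturbed network.

\begin{corollary}\label{cor:markers}
Consider a stationary network of $N$ neurons satisfying the assumptions of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Every non-zero eigenvalue of the generator has real part at most $-\gamma$.
\item[(b)] Any signal $\sum_ib_i\eta_t(i)$ with $\sum_i|b_i|\le1$ has autocovariance at most $e^{-\gamma t}$ in absolute value at lag $t$.
\item[(c)] Let $E$ be an event of positive probability determined by the activity up to time $0$, and $E'$ an event determined by the activity from time $t$ onwards. Then $|\Pb(E'|E)-\Pb(E')|\le Ne^{-\gamma t}$.
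\item[(d)] $\E\,\mathcal S\le1/\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
Two copies with arbitrary initial states agree everywhere from time $t$ onwards, except with probability $N\delta(t)$. This gives (c), and applying it to a non-constant eigenfunction gives (a). The conditional mean of the signal at time $t$, given $\eta_0$, is within $\delta(t)$ of its stationary mean, which gives (b). For (d), let $t\to\infty$ in~\eqref{eq:duhamel}. By Fatou's lemma $\int_0^\infty\E J_\tau\,d\tau\le1/\gamma$ in the stationary state. The average of the left-hand side over $o$ is $\E\,\mathcal S$.
\end{proof}

Part (c) does not depend on how firing is binned. Stretches of a recording that are separated by much more than $\gamma^{-1}\log N$ are nearly independent, and so are the avalanche sizes and waiting times computed from them. Correlations can extend over a time that grows as a power of $N$ only if $\gamma$ tends to zero, as it does for the input $h=1/N$ used in~\cite{hartley}. Part (d) gives $\Pb(\mathcal S>s)\le1/(\gamma s)$. A tail $Cs^{-1/2}$, corresponding to the size exponent $3/2$, must therefore end by $s=(C\gamma)^{-2}$ however large the network is.

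\subsection*{Networks with two phases below the threshold}

We now prove Theorem~\ref{thm:converse}. Put
\[
q=\frac1{1+r},\qquad R=2+r .
\]
A neuron without recurrent drive is quiescent with stationary probability $q$, and the assumption $r<k-1$ says that $kq>1$. Slow neurons will store the phase. Circuits of fast neurons will amplify small differences in the quiescent fraction of the slow ones and feed them back.

\subsubsection*{An amplifying circuit}

We use two kinds of neuron of the form~\eqref{eq:quorum}, and call a neuron \emph{enabled} when its recurrent drive is positive. An OR gate has $m$ inputs of weight $k$, and is enabled when any of them is active. An AND gate has $k$ inputs of weight 1, and is enabled when all of them are active.

A \emph{circuit} is a $k$-ary tree with $l$ levels of AND gates, fed by $k^l$ OR gates. It has $D=mk^l$ input terminals, and its output is the top gate. In the \emph{ideal} circuit an enabled gate is active, and each other gate is independently quiescent with probability $q$. Let $\phi(\sigma)$ be the probability that the ideal output is quiescent when the terminals are in state $\sigma$. If the terminals are independently quiescent with probability $y$, the mean of $\phi$ is
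\[
\Theta(y)=\chi^{\circ l}(qy^m),\qquad\text{where }\chi(y)=q\left[1-(1-y)^k\right]
\]
and $\chi^{\circ l}$ denotes the $l$th iterate. Define
\[
\Phi(y)=1-y\left[R-\Theta(y)\right].
\]

\begin{lemma}\label{lem:drift}
There are $m$, $l$ and $0<y_1<y_2<1$ such that $\Phi(y_1)<0<\Phi(y_2)$.
\end{lemma}

\begin{proof}
The map $\chi$ is increasing and strictly concave, with $\chi(0)=0$, $\chi'(0)=kq>1$ and $\chi(1)<1$. It has a fixed point $y_*\in(0,1)$ which attracts all of $(0,1]$. Fix
\[
\frac1R<y_1<y_0<y_2<\frac1{R-y_*},
\]
set $l=\lceil m\log(1/y_0)/\log(kq)\rceil$, and let $m\to\infty$. Since $\chi(y)\le kqy$, we have $\Theta(y_1)\le kq(y_1/y_0)^m\to0$. Thus $\Phi(y_1)\to1-Ry_1<0$.

Choose $\mu\in(1,kq)$ with $\log(1/y_2)/\log\mu<\log(1/y_0)/\log(kq)$, and $b>0$ with $\chi(y)\ge\mu y$ on $[0,b]$. The iterates of $qy_2^m$ exceed $b$ within $m\log(1/y_2)/\log\mu+O(1)$ steps. The number of steps remaining then tends to infinity, so $\liminf\Theta(y_2)\ge y_*$. Hence $\Phi(y_2)>0$ for large $m$.
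\end{proof}

From now on $m$, $l$, $D$, $y_1$ and $y_2$ are fixed. Actual neurons approximate the ideal circuit if each level is much faster than the one that feeds it. The following statement is proved in Appendix~1.

\begin{lemma}\label{lem:circuit}
For every $\eps>0$ there are gains and recovery rates, depending only on the level of a gate, with the following property. If the terminals are held in any state $\sigma$ and the gates start in any state, the probability that the output is quiescent at time $\eps$ is within $\eps$ of $\phi(\sigma)$.
\end{lemma}

\subsubsection*{The infinite network}

A \emph{memory neuron} has recovery rate 1 and gain $1/M$, and receives the outputs of $M$ circuits with weight 1. If a fraction $\omega$ of these outputs is quiescent, its activation rate is within $k/M$ of $r+1-\omega$. Only firing marks of height at most 1 can affect it, so its relevant marks arrive at total rate $R$.

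\begin{proof}[Proof of Theorem~\ref{thm:converse}(a)]
Take a memory neuron with its $M$ circuits, attach a new memory neuron to every terminal, and repeat indefinitely. This gives a tree of bounded degree in which activity passes towards the root. Start either with all neurons active or with all quiescent. Disjoint subtrees evolve independently, and all memory neurons have the same probability $y(t)$ of being quiescent.

Let $t\ge\eps$. A circuit does not influence its terminals, and these are constant on $[t-\eps,t]$ except with probability $DR\eps$. Conditioning on their trajectories and applying Lemma~\ref{lem:circuit} gives
\[
|\E\,\omega_t-\Theta(y(t))|\le(1+DR)\eps .
\]
The $M$ outputs are independent, so $\E|\omega_t-\E\,\omega_t|\le M^{-1/2}$. The forward equation for the root now yields
\[
\left|y'(t)-\Phi(y(t))\right|\le(1+DR)\eps+M^{-1/2}+k/M\qquad(t\ge\eps).
\]
Choose $\eps$ small and $M$ large, so that the right-hand side is less than both $|\Phi(y_1)|$ and $\Phi(y_2)$, and so that $R\eps<\min(y_1,1-y_2)$.

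From the active start, $y(\eps)\le R\eps<y_1$. After that time $y'<0$ whenever $y=y_1$, so $y(t)\le y_1$ for all $t$. From the quiescent start the same reasoning gives $y(t)\ge y_2$. The two limiting stationary distributions are therefore different.
\end{proof}

Part (b) uses the same circuits in a recurrent network and is proved in Appendix~2.

\section*{Discussion}

For purely excitatory networks of two-state neurons of order $k$, the answers to our three questions are as follows.
\begin{enumerate}
\item An input $h>(k-1)\alpha$ forces ergodicity and exponential relaxation, and no choice of connections can offset it. For concave activation functions any positive input is enough, which extends the mean field finding of~\cite{hartley} to stochastic networks of every topology.
\item Above this level the relaxation time, the susceptibility and the mean size of an evoked avalanche are each at most $1/[h-(k-1)\alpha]$.
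\item For threshold-linear neurons with quorum $k\ge2$ and freely chosen time constants, the threshold is exactly $h/\alpha=k-1$. Above it a network of $N$ neurons forgets its initial state in a time of order at most $\log N$. Below it the time can be exponential in $N$.
\end{enumerate}

\subsection*{Relation to earlier methods}

Bounding memory by tracing causes backwards is the idea behind duality for attractive systems~\cite{gray86,ls} and information percolation~\cite{lubetzky}. Lemma~\ref{lem:flags}(b) is in the spirit of the subadditivity and submodularity results of Harris~\cite{harris74} and of Mossel and Roch~\cite{mr}. The condition on $G$ in Lemma~\ref{lem:examples} is the sublinearity condition familiar from the theory of positive operators~\cite{kras}. Amplification by trees of AND and OR gates goes back to Moore and Shannon~\cite{ms} and Valiant~\cite{valiant}. The step that we believe to be new is the use of flags on quiescent neurons, through the comparison~\eqref{eq:ZX} and the signed sum $U_t$. This is what removes the coupling strength from the estimate. Nothing in it is specific to neurons, and Theorem~\ref{thm:main} applies equally to threshold contact processes and to contagion on hypergraphs.

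\subsection*{Scope of the results}

\subsubsection*{Identical neurons}

Theorem~\ref{thm:converse} uses widely separated time constants, and we have not shown that $k-1$ is optimal when all neurons have the same constant recovery rate. For identical neurons with $a=v^k$, the supremum of the ratios $h/\alpha$ at which some network is non-ergodic lies between $(k-1)^2/(4k)$ and $k-1$ (Appendix~3). At $k=2$ the lower value is the ratio $1/8$ found in~\cite{hartley}. Whether some other network of these neurons exceeds it remains open. If excitation may prolong activity and $k\ge2$, then identical neurons do attain the rate $\gamma$ in~\eqref{eq:main}, as Appendix~3 also shows.

\subsubsection*{The meaning of criticality}

Theorem~\ref{thm:main} excludes both the coexistence of phases and the divergences that accompany a continuous transition. Theorem~\ref{thm:converse} establishes coexistence, which disappears when the gain of the memory neurons is set to zero. We have not determined the nature of the transition in between. Nor do our results prevent binned avalanche sizes from resembling a power law for reasons unrelated to a phase transition.

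\subsubsection*{Excitation and input}

The proofs rely on monotonicity, and so do not cover inhibition or a separate refractory state. The input, on the other hand, may vary in time as well as between neurons. For piecewise constant $h_i(t)$ the couplings of Lemma~\ref{lem:flags} are unchanged, and the calculation of Proposition~\ref{prop:key} applies on each interval of constancy. The bound~\eqref{eq:main} therefore holds whenever $h_i(t)\ge(k_i-1)\alpha_i+\gamma$ for all $i$ and $t$.

\section*{Appendix 1: Circuits with finite rates}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
We choose the parameters level by level, beginning with the OR gates. Consider a gate with recovery rate $\alpha$ and gain $g$, whose inputs change at total rate at most $C$. For an OR gate $C=0$. For an AND gate $C$ is finite and is fixed by the choices already made.

While its inputs are constant, the gate is a two-state chain which relaxes at rate at least $\alpha$. Its equilibrium probability of being quiescent is $q$ if it is not enabled, and at most $1/g$ if it is. The gate does not influence its inputs, and for $0<s\le\eps$ these are constant on $[\eps-s,\eps]$ except with probability $Cs$. Conditioning on their trajectories gives
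\[
\left|\Pb(\text{quiescent at time }\eps)-q\,\Pb(\text{not enabled at time }\eps)\right|\le Cs+e^{-\alpha s}+1/g .
\]
By taking $s$ small, and then $\alpha$ and $g$ large, we make the right-hand side at most $\eps k^{-l-1}$.

The inputs of an AND gate are independent, since they come from disjoint subtrees with fixed terminals and fixed initial states. The probability that it is enabled is thus the product of the probabilities that its inputs are active. An error of at most $e$ at one level, relative to the ideal circuit, therefore gives an error of at most $ke+\eps k^{-l-1}$ at the next. The error at the output is at most $\eps k^{-l-1}(1+k+\dots+k^l)\le\eps$.
\end{proof}

\section*{Appendix 2: Exponentially long memory in finite networks}

Here we prove Theorem~\ref{thm:converse}(b). We repeatedly use Hoeffding's inequality: the average of $M$ independent variables in $[0,1]$ differs from its mean by more than $\eps$ with probability at most $2e^{-2\eps^2M}$.

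Choose $\beta>0$ and $0<\theta<\min(y_1,1-y_2)$ such that $\Phi\le-2\beta$ on $[y_1-\theta,y_1]$ and $\Phi\ge2\beta$ on $[y_2,y_2+\theta]$. Fix $\eps>0$ with
\[
(4+4DR)\eps<\beta/2,\qquad 2R\eps<\min(y_1-\theta,\,1-y_2-\theta),
\]
and use the circuits of Lemma~\ref{lem:circuit}.

\subsection*{The connections}

Take $n$ memory neurons and $M=\lceil\eps^{-2}\rceil n$ circuits. Every memory neuron receives all $M$ outputs. Attach each terminal to a memory neuron chosen uniformly and independently. For a set $H$ of memory neurons consider the following two properties:
\begin{enumerate}
\item[(i)] when $H$ is the quiescent set, the average of $\phi$ over the circuits is within $\eps$ of $\Theta(|H|/n)$;
\item[(ii)] the fraction of circuits with a terminal in $H$ is at most $D|H|/n+\eps$.
\end{enumerate}
The probability that either fails for some $H$ is at most $4\cdot2^ne^{-2n}$, which is less than 1 for $n\ge2$. Fix connections for which both hold for all $H$. The total number of neurons is a constant multiple of $n$, and other values of $N$ are obtained by adding isolated neurons.

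\subsection*{The outputs follow the memory neurons}

Let $Y_t$ be the number of quiescent memory neurons. Fix $t\ge\eps$ and condition on the state at time $t-\eps$. From that time, run a copy of each circuit with the same marks but with its terminals frozen. These copies are independent. By Lemma~\ref{lem:circuit}, property (i) and Hoeffding's inequality, the fraction of their outputs that is quiescent at time $t$ is within $3\eps$ of $\Theta(Y_{t-\eps}/n)$, except with probability exponentially small in $n$.

With a similar exception, at most $2R\eps n$ memory neurons receive a relevant mark during $[t-\eps,t]$. By (ii), all but a fraction $(2DR+1)\eps$ of the circuits then agree with their frozen copies. Also $\Theta$ is $D$-Lipschitz, being the mean of a $[0,1]$-valued function of $D$ independent bits. Hence there is $c_1>0$ such that, for large $n$ and all $t\ge\eps$, the event
\begin{equation}\label{eq:good}
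|\omega_t-\Theta(Y_t/n)|\le(4+4DR)\eps
\end{equation}
has probability at least $1-e^{-c_1n}$.

\subsection*{Escape from either phase is slow}

Let $u_+=n-Y_t$ and $u_-$ be the rates at which $Y_t$ increases and decreases. On the event~\eqref{eq:good}, and for large $n$, the quantity $(u_+-u_-)/n$ is within $\beta$ of $\Phi(Y_t/n)$. If moreover $Y_t/n\in[y_1-\theta,y_1]$, then $u_-\ge u_++\beta n\ge(1+\beta)u_+$. Put
\[
\psi(Y)=\min\left\{1,(1+\beta)^{Y-\lfloor y_1n\rfloor}\right\}.
\]
For $Y\ge\lfloor y_1n\rfloor$ the function is at its maximum, so $L\psi\le0$. For smaller $Y$,
\[
L\psi=\beta\psi(Y)\left[u_+-\frac{u_-}{1+\beta}\right].
\]
This is non-positive on the event~\eqref{eq:good} when $Y\ge(y_1-\theta)n$. It is at most $n(1+\beta)^{2-\theta n}$ when $Y<(y_1-\theta)n$. In every state $L\psi\le n$.

From the active start, $Y_\eps\le2R\eps n$ except with exponentially small probability, so $\E\psi(Y_\eps)$ is exponentially small. Dynkin's formula now gives, for some $c_2>0$ and all large $n$,
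\[
\Pb_V(Y_t\ge y_1n)\le\E_V\psi(Y_t)\le(1+t)e^{-c_2n}\qquad(t\ge\eps).
\]
On $[y_2,y_2+\theta]$ we similarly have $u_+\ge u_-+\beta n\ge(1+\beta)u_-$, since $u_-\le u_+\le n$ there. The same argument applied to $n-Y_t$ gives $\Pb_\emptyset(Y_t\le y_2n)\le(1+t)e^{-c_2n}$, after decreasing $c_2$ if necessary.

At time $t=e^{c_2n/2}$ the means of $Y_t/n$ from the two starts therefore differ by at least $(y_2-y_1)/2$ for large $n$. Hence $\delta(t)\ge(y_2-y_1)/2$. Since $\delta$ is decreasing and $N$ is at most a constant multiple of $n$, the proof is complete.\qed

\section*{Appendix 3: Networks of identical neurons}

\subsection*{Power-law activation}

For $k>1$, the fully connected network with activation rate $h+wx^k$, where $x$ is the active fraction, has the mean field equation
\[
\frac{dx}{dt}=(h+wx^k)(1-x)-\alpha x=x^k(1-x)\left[w-W(x)\right],\qquad W(x)=x^{-k}\left(\frac{\alpha x}{1-x}-h\right).
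\]
A fixed point has zero eigenvalue exactly when $W'(x)=0$. With $z=x/(1-x)$, the sign of $W'(x)$ is that of $kh/\alpha-z(k-1-z)$, and $W>0$ wherever $W'\le0$. So a critical fixed point exists for some $w$ if and only if
\[
\frac h\alpha\le\frac{(k-1)^2}{4k}.
\]
At $k=2$ equality gives $h/\alpha=1/8$ and $x=1/3$, in agreement with~\cite{hartley}.

If the inequality is strict, there are $x_1<x_2$ and $w>0$ with $W(x_1)>w>W(x_2)$. The drift is then negative at $x_1$ and positive at $x_2$. Consider a directed tree in which each neuron has $M$ inputs and responds to their active fraction by the same rule. From either uniform initial state the inputs are independent, so the probability of being active satisfies the mean field equation up to an error of $wkM^{-1/2}$. For large $M$ it stays below $x_1$ from the quiescent start and above $x_2$ from the active start. This network has two stationary distributions.

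\subsection*{Prolonged activity}

Let $k\ge2$, and take $N$ neurons with $a_i=0$ and $p_i=\alpha(|\eta-i|/N)^{k-1}$, which has order $k-1$. By the law of large numbers for density dependent chains~\cite{kurtz}, as $N\to\infty$ the active fraction converges in probability, on bounded time intervals, to the solution of
\[
\frac{dx}{dt}=h(1-x)-\alpha x\left(1-x^{k-1}\right).
\]
The solution from $x=1$ is constant, so $\delta(t)$ converges to $y(t)=1-x(t)$ with $x(0)=0$. Suppose that $\gamma=h-(k-1)\alpha>0$. For some constant $C$ we have $-\gamma y-Cy^2\le y'\le-\gamma y$. The upper bound gives $y\le e^{-\gamma t}$, and the lower bound then gives $y(t)\ge e^{-C/\gamma}e^{-\gamma t}$. The exponent in~\eqref{eq:main} therefore cannot be improved within the class of Theorem~\ref{thm:main}.

\end{document}
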